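# Interval Quantizers Are Suboptimal for Long-Horizon Fixed-Rate Control of Unstable, Stabilizable Scalar Plants with I.I.D. Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar linear plant with gain $a$ is controlled under a quadratic cost over a noiseless channel that carries one of $N\ge2$ symbols per step. The known optimal designs for log-concave disturbances assume that the quantization cells are intervals. We ask for which gains this assumption is harmless. For every $1<|a|<N$ and every i.i.d. log-concave disturbance, we prove that it is not: at all long horizons, the best interval policy exceeds the optimal average-stage cost by an amount that does not vanish as the horizon grows. This includes one-bit linear quadratic Gaussian control with $1<|a|<2$. For the same gains and long horizons, a gap in total cost remains when only the initial state is random, provided its log-concave density has unbounded support. In contrast, when $|a|$ is below a positive constant that depends only on $N$, interval policies are exactly optimal in both settings, for every log-concave density and every horizon. The gaps are not evaluated numerically and may be very small.

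## I. Introduction

When a sensor reaches a controller through a digital link, the quantizer becomes part of the control law. For a scalar plant with gain $a$ and a link that carries one of $N$ symbols per step, it is known when the state can be kept bounded in mean square. Following Nair and Evans [2] and Yüksel [3], Kostina et al. [4] showed that the condition is $N>|a|$, under mild assumptions on the disturbances.

The optimal cost is less well understood. Information-theoretic bounds are available [5], [6], but they do not identify an optimal fixed-rate policy. Khina et al. [1] constructed explicit policies for logarithmically-concave (log-concave) disturbances. Their first policy applies Lloyd–Max quantization to the Bayesian prior at each step and is greedily optimal. Their second treats the linear quadratic regulator (LQR), where only the initial state is random. It is globally optimal among *regular* policies, meaning those whose cells are intervals, by a theorem of Dumitrescu and Wu [7]. Fu [8] had shown that greedy design need not be globally optimal.

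Regularity keeps the posteriors log-concave, and it is also assumed in the existence theory of Linder and Yüksel [9] for zero-delay codes. Effros and Muresan [10] and Antos [11] constructed discrete and continuous sources for which regular multi-resolution quantizers are suboptimal. Citing [11], Linder and Yüksel conjectured that the restriction entails a loss for Markov sources too [9, Rem. 2]. Khina et al. note, however, that no counterexample was known with a log-concave probability density function (PDF) [1, Rem. 7].

In this work, we ask how the answer depends on the plant: *for which gains are regular policies optimal?* We find that the shape of the log-concave disturbance PDF is immaterial in two ranges of gains. Regular policies are optimal for small $|a|$. They are strictly suboptimal over long horizons, with i.i.d. disturbances, throughout the range $1<|a|<N$.

We formulate the problem in Sec. II and isolate the mechanism in Sec. III, for an exponential source. A regular encoder needs many steps to single out a rare, large state. It is better to describe such a state as a small one for a while, and then to flag it with a codeword taken from a cell that hardly needs it. This pays off when late errors weigh more than early ones, as they do for $|a|>1$.

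In Sec. IV we show that an unstable plant creates this situation by itself. Under any nearly optimal regular policy, the prior is wide and almost exponential for a positive fraction of the time, even if the disturbances are bounded. This gives the main result, Thm. 1, which confirms the conjecture of [9] for scalar Gauss–Markov sources with $1<|a|<N$.

We treat LQR control in Sec. V (Thm. 2) and small gains in Sec. VI (Thm. 3), and conclude in Sec. VII.

## II. Problem Setup

We use the model of [1] with a constant rate $\log_2N$, where $N\ge2$ is an integer. Write $[i:j]=\{i,\dots,j\}$ and $\ell^t=(\ell_1,\dots,\ell_t)$. The plant is
$$X_{t+1}=aX_t+W_t+U_t,\qquad X_0=U_0=0 .$$
Let $f_W$ be a log-concave PDF with zero mean and variance $\sigma_W^2$. There are two setups.

- **I.i.d.:** the $W_t$ are independent with PDF $f_W$.
- **LQR:** $W_0$ has PDF $f_W$, and $W_t=0$ for $t\ge1$.

At time $t\ge1$ the observer sends $\ell_t\in[1:N]$, a function of $X^t$. The controller applies $U_t$, a function of $\ell^t$. For $q>0$ and $r\ge0$, the average-stage cost is
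$$\bar J_T=\frac1T\,\mathbb E\Big[\bar qX_T^2+\sum_{t=1}^{T-1}\big(qX_t^2+rU_t^2\big)\Big].$$
The terminal weight $\bar q$ is the positive solution of the stationary Riccati equation $\bar q=q+a^2\bar qr/(\bar q+r)$. In particular, $\bar q=q$ when $r=0$.

**Definition 1 (Regular policy).** A policy is *regular* if, for every history $\ell^{t-1}$, the symbol $\ell_t$ is a function of $X_t$ whose level sets are intervals, possibly empty.

Let $\bar J_T^*$ and $\bar J_T^{\rm reg}$ be the infima of $\bar J_T$ over all policies and over regular policies, respectively.

Define the control-free state by $Y_0=0$ and $Y_{t+1}=aY_t+W_t$. Since $X_t-Y_t$ is a function of $\ell^{t-1}$, we may view every encoder as acting on $Y$, and regularity is unaffected.

**Lemma 1 (Separation; cf. [5], [1]).** For a given encoder of $Y$, the best controller achieves
$$T\bar J_T=\bar q\sum_{t=0}^{T-1}\mathbb EW_t^2+g\sum_{t=1}^{T-1}D_t,$$
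where $g=a^2\bar q^2/(\bar q+r)$ and $D_t=\mathbb E\big(Y_t-\mathbb E[Y_t|\ell^t]\big)^2$.

*Proof.* With $k_*=a\bar q/(\bar q+r)$,
$$qx^2+ru^2+\bar q(ax+u)^2=\bar qx^2+(\bar q+r)(u+k_*x)^2 .$$
Sum this identity along the trajectory and choose $U_t=-k_*\mathbb E[X_t|\ell^t]$. ∎

For a finite measure $\mu$ with finite fourth moment, let $|\mu|$ be its mass and $\|\mu\|_\infty$ the supremum of its density, and set
$$d(\mu)=\min_c\int(y-c)^2d\mu,\qquad d_4(\mu)=\min_c\Big(|\mu|\int(y-c)^4d\mu\Big)^{1/2}.$$
We call a law *standard* if it has mean zero and variance one.

**Assertion 1 (Log-concave laws; see [12], [13]).**

1. Log-concavity is preserved by affine maps, truncation to an interval, convolution and weak limits.
2. There are universal $c_0,C_0>0$ such that a standard log-concave $Y$ has PDF at most $1$ everywhere, has PDF at least $c_0$ on $[-c_0,c_0]$, and satisfies $\mathbb Ee^{|Y|/C_0}\le2$.
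3. If $f$ is a log-concave PDF and $Q$ is its upper quantile function, then $f\circ Q$ is concave on $(0,1)$.

Consequently, $d_4(\mu)$ is at most a universal multiple of $d(\mu)$ for log-concave $\mu$. Also, the standard log-concave laws are compact in the Wasserstein distance $\mathsf W_4$.

We need two more elementary facts. A PDF bounded by $h$ has variance at least $1/(12h^2)$. If $\lambda^-,\lambda^+$ are the halves of a measure $\lambda$ on either side of its median, their centroids are at least $|\lambda|/(2\|\lambda\|_\infty)$ apart, so
$$d(\lambda^-)+d(\lambda^+)\le d(\lambda)-\frac{|\lambda|^3}{16\|\lambda\|_\infty^2}.\tag{1}$$

In Secs. III–V we assume $1<|a|<N$. There, $C$ denotes constants that depend only on $N$ and $a$ and may change from line to line.

## III. Successive Refinement of an Exponential Source

Let $\xi$ have PDF $e^{-x}$ on $[0,\infty)$, and put $\beta=a^2\in(1,N^2)$. A *tree* is a sequence of partitions of $[0,\infty)$, starting from the trivial one at depth $0$, in which every cell has $N$ possibly empty children. It is *regular* if all its cells are intervals.

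Let $D_t(\mathcal T)$ be the mean squared error of the depth-$t$ partition of a tree $\mathcal T$, and define
$$F_k(\mathcal T)=\sum_{t=1}^k\beta^{t-1}D_t(\mathcal T),\qquad F(\mathcal T)=\lim_kF_k(\mathcal T).$$
Let $F_k^{\rm reg}$ be the minimum of $F_k$ over regular trees, and let $F^{\rm reg}=\lim_kF_k^{\rm reg}$.

### A. The Best Regular Tree

We use the classical companding coordinate $u=e^{-x/3}$ [14]. The *companding tree* splits every cell into $N$ parts of equal length in $u$.

At depth $t$, its rightmost cell has probability $N^{-3t}$ and conditional variance $1$. For $j\ge2$, the $j$th cell from the right has probability at most $3j^2N^{-3t}$ and length at most $6/j$. Hence this tree satisfies
$$D_t\le27N^{-2t},\tag{2}$$
and $F^{\rm reg}<\infty$.

In a cell of length $h$, the centroid lies at distance $\mathsf l(h)=1-h/(e^h-1)$ from the left end and at distance $\mathsf r(h)=h/(1-e^{-h})-1$ from the right end. Both functions are increasing, and $\mathsf l(\infty)=1$.

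**Lemma 2.** Suppose two adjacent cells have the same positive length in $u$. If their lengths in $x$ are $h^-$ (left) and $h^+$ (right), then $\mathsf r(h^-)>\mathsf l(h^+)$.

*Proof.* In $u$, the source has PDF $3u^2$, and the cells are $[u_0,u_0(1+\varepsilon)]$ and $[u_0(1-\varepsilon),u_0]$ for some $\varepsilon\in(0,1]$. Thus
$$\mathsf r(h^-)=\frac{3\int_0^\varepsilon(1+y)^2\ln(1+y)\,dy}{\varepsilon(1+\varepsilon+\varepsilon^2/3)},\qquad \mathsf l(h^+)=\frac{-3\int_0^\varepsilon(1-y)^2\ln(1-y)\,dy}{\varepsilon(1-\varepsilon+\varepsilon^2/3)} .$$
The expansion
$$(1+y)^2\ln(1+y)=y+\tfrac32y^2+\sum_{j\ge3}\frac{2(-1)^{j-1}y^j}{j(j-1)(j-2)}$$
gives, for $y\in[0,1]$,
$$(1+y)^2\ln(1+y)\ge y+\tfrac32y^2+\tfrac13y^3-\tfrac1{12}y^4,$$
$$-(1-y)^2\ln(1-y)\le y-\tfrac32y^2+\tfrac13y^3+\tfrac16y^4 .$$
Integrating,
$$\mathsf r(h^-)\ge\frac{3\varepsilon}2\Big(1-\frac{\varepsilon^2}{30}\cdot\frac{5+\varepsilon}{1+\varepsilon+\varepsilon^2/3}\Big),\qquad \mathsf l(h^+)\le\frac{3\varepsilon}2\Big(1-\frac{\varepsilon^2}{30}\cdot\frac{5-2\varepsilon}{1-\varepsilon+\varepsilon^2/3}\Big).$$
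The last fraction is below $5$ in the first bound and above $5$ in the second. ∎

The next lemma says that the best regular tree leaves exponentially more mass in its rightmost cell than the companding tree does.

**Lemma 3.** There are $\tau\in(0,3\ln N)$ and a regular tree $\mathcal T$ with $F(\mathcal T)=F^{\rm reg}$ whose rightmost cell at depth $j$ is $[j\tau,\infty)$, for every $j$.

*Proof.* A regular tree of depth $k$ is given by thresholds $0=p[0]\le\dots\le p[N^k]=\infty$. Suppose the interior threshold $p[i]$ is present from depth $t_0$ on, with adjacent depth-$t$ cells of lengths $h_t^-$ and $h_t^+$. Then
$$\frac{\partial F_k}{\partial p[i]}=e^{-p[i]}\sum_{t=t_0}^k\beta^{t-1}\big(\mathsf r(h_t^-)^2-\mathsf l(h_t^+)^2\big).\tag{3}$$

*A comparison tree.* For $\rho\ge1/N$, let the rightmost depth-one cell be $u\in(0,\rho]$. Divide $(\rho,1]$ into $N-1$ equal cells, and make all later splits equal in $u$.

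By Lem. 2, the sum in (3) is positive at every threshold except possibly $u=\rho$. At that threshold, the $t$th term is continuous in $\rho$, is $O(\beta^tN^{-2t})$ uniformly for $\rho$ near $1/N$, and is positive at $\rho=1/N$. We can therefore fix $\rho>1/N$ so that the sum is positive at every threshold, for all $k$ simultaneously. Denote the thresholds of this tree by $\bar p$.

*A maximum principle.* Let $p$ minimize $F_k$. Its interior thresholds are finite, since lowering the first infinite one would strictly decrease $F_k$.

Suppose $p[i]-\bar p[i]$ has a positive maximum at an interior index $i$. At every depth, the cell to the left of $p[i]$ is then at least as long as in the comparison tree, and the cell to the right is at most as long. So (3) is positive, and moving $p[i]$ slightly to the left decreases $F_k$. This contradiction shows that $p\le\bar p$.

*Passing to the limit.* A diagonal subsequence of the minimizers converges to a regular tree of cost $F^{\rm reg}$. Its rightmost depth-one cell is $[\tau,\infty)$, where $\tau\le-3\ln\rho<3\ln N$.

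Let $F'$ be the part of its cost incurred on $[0,\tau)$. Since the source is memoryless,
$$F^{\rm reg}\ge F'+e^{-\tau}+\beta e^{-\tau}F^{\rm reg}.$$
In particular, $\beta e^{-\tau}<1$ and $\tau>0$. Repeat the same splitting of $[0,\tau)$ on each interval $[j\tau,(j+1)\tau)$, starting at depth $j+1$. The resulting tree costs $(F'+e^{-\tau})/(1-\beta e^{-\tau})\le F^{\rm reg}$. ∎

### B. Quantizer Design

**Algorithm 1 (Tail rerouting).** Given integers $s>t\ge1$, start from the tree of Lem. 3 and set $S=[s\tau,\infty)$.

1. Choose a depth-$t$ cell $H\subset[0,\tau)$ of length at most $\tau N^{1-t}$. One exists because $[0,\tau)$ contains $(N-1)N^{t-1}$ such cells.
2. Remove $S$ from every cell. Add it to $H$ and to the ancestors of $H$.
3. Discard the descendants of $H$. At depth $t+1$, split $H\cup S$ into $H$ and $S$.
4. Thereafter, split $H$ into equal parts at each depth, and split $S$ by a translate of the companding tree.

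**Proposition 1.** For large $t$ and $s=t+\lceil\sqrt t\,\rceil$, the tree $\mathcal T'$ of Alg. 1 satisfies $F(\mathcal T')<F^{\rm reg}$. Its cells are unions of at most two intervals, and they are intervals beyond depth $t$.

*Proof.* Up to depth $t$, keep the old reproduction points of $H$ and its ancestors, which lie in $[0,\tau]$. Adding $S$ to these cells costs at most
$$\sum_{j\le t}\beta^{j-1}\int_Sx^2e^{-x}dx\le C\beta^ts^2e^{-s\tau}.$$
Beyond depth $t$, the set $H$ costs at most $C\beta^tN^{-3t}$. By (2), the set $S$ costs at most $C\beta^te^{-s\tau}$.

Removing $S$ does not increase the distortion of any cell. It also empties the old rightmost cell at depth $s$, which saves $\beta^{s-1}e^{-s\tau}$. Therefore
$$\frac{F(\mathcal T')-F^{\rm reg}}{\beta^te^{-s\tau}}\le C\big(s^2+e^{s\tau}N^{-3t}\big)-\beta^{s-t-1}.$$
The right side tends to $-\infty$, because $\tau<3\ln N$ and $\beta>1$. ∎

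## IV. Control with I.I.D. Disturbances

**Theorem 1.** Let $1<|a|<N$. There are $\epsilon>0$ and $T_0$, depending only on $N$ and $a$, such that in the i.i.d. setup, for every log-concave $f_W$,
$$\bar J_T^{\rm reg}\ge\bar J_T^*+\epsilon\,g\,\sigma_W^2\qquad\text{for all }T\ge T_0 .$$

**Corollary 1.** In one-bit linear quadratic Gaussian control with $1<|a|<2$, threshold policies stay bounded away from the optimal average-stage cost at all long horizons. This holds however the threshold adapts to the past symbols.

The difficulty is that a change of quantizer alters every later posterior. Its effect must be bounded uniformly in the horizon, without any description of the optimal policy. We obtain such a bound first.

### A. The Cost-to-Go

To allow rescaling, consider $Y_{t+1}=aY_t+\omega W_t$, where $\omega\ge0$ and the $W_t$ are i.i.d., standard and log-concave. If $Y_0\sim\mu$, let $P\mu$ be the law of $Y_1$.

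A *scheme* consists of a causal encoder, which may use private randomness, and a point $c(v)$ for each nonempty word $v$ over $[1:N]$. Let $V_n(\mu)$ be the infimum over schemes of $\mathbb E\sum_{t=1}^n(Y_t-c(\ell^t))^2$.

For fixed $c$, the best encoder follows from the backward recursion
$$\phi_v(y)=\mathbb E\min_i\big\{(Y'-c(vi))^2+\phi_{vi}(Y')\big\},\qquad Y'=ay+\omega W,\tag{4}$$
with $\phi_v=0$ for $|v|=n$. As in [15], this encoder is deterministic and uses only $Y_t$ and $\ell^{t-1}$.

Thus $V_n(\mu)=\inf_c\int\phi_\emptyset\,d\mu$, and we use this formula for all finite measures. It shows that $V_n$, like $d$, is positively homogeneous and superadditive. It is also translation invariant and nondecreasing in $n$.

For a given encoder, let $\mu_v$ be the law of $Y_{|v|}$ restricted to the event $\{\ell^{|v|}=v\}$. For $k\le n$, define the *excess*
$$\mathcal E_{n,k}(\mu)=\sum_{1\le|v|\le k}d(\mu_v)+\sum_{|v|=k}V_{n-k}(\mu_v)-V_n(\mu).\tag{5}$$
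It is nonnegative, since we can follow the encoder for $k$ steps and then continue nearly optimally. For a regular encoder, using its own continuation at each word,
$$\mathcal E_{n,k+j}(\mu)=\mathcal E_{n,k}(\mu)+\sum_{|v|=k}\mathcal E_{n-k,j}(\mu_v).\tag{6}$$

The next proof combines zooming [2]–[4] with a minorization argument in the spirit of Nummelin [16]. Bounds of this type for finite-alphabet sources and for stable linear sources appear in [17] and [18].

**Lemma 4 (Relative values).** There are numbers $b_n$, with $b_0=0$ and $0\le b_n-b_{n-1}\le C\omega^2$, such that
$$V_n(\nu)\le b_n|\nu|+Cd_4(\nu)\qquad\text{for every }\nu,\tag{7}$$
$$V_n(\mu)\ge b_n|\mu|-C\big(\omega^2|\mu|+\omega^3\|\mu\|_\infty\big)\qquad\text{for log-concave }\mu.\tag{8}$$

*Proof.* First let $\omega=1$. Let $w$ be a universal bound on $\|W\|_4$, and set $A=|a|+1$ and $\Lambda=2A^2$. Define
$$G_n(s)=\sup\Big\{V_n(\nu):|\nu|=1,\ \int y^4d\nu\le s^4\Big\}.$$
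This function is nondecreasing in $s$ and $n$, and it is $O(1+s^2)$ for fixed $n$.

*Upper bound.* Suppose $\|Y_0\|_4\le s$ with $s\ge w$, so that $\|Y_j\|_4\le A^js$. At times $j=1,2,\dots$, the encoder reports whether $|Y_j|\le\Lambda^js$. It stops at the first time $\mathsf T$ when this holds. By Markov's inequality,
$$\mathbb P(\mathsf T\ge j)\le(A/\Lambda)^{4(j-1)},\qquad\text{hence}\qquad\mathbb E\Lambda^{2\mathsf T}\le2\Lambda^2 .$$

Fix $k$ with $(|a|/N)^k\le1/(4\Lambda)$. The next $k$ symbols identify the cell of $Y_{\mathsf T}$ in the uniform $N^k$-cell partition of $[-\Lambda^{\mathsf T}s,\Lambda^{\mathsf T}s]$. The decoder outputs zero during both phases. The first phase costs at most $\sum_jA^{2j}s^2\,\mathbb P(\mathsf T\ge j)^{1/2}\le Cs^2$, and the second at most $kA^{2k}s^2\,\mathbb E\Lambda^{2\mathsf T}\le Cs^2$.

Subtract $a^k$ times the midpoint of the cell from $Y_{\mathsf T+k}$. Given $\mathsf T$, the residual has $L^4$ norm at most
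$$s'=\Lambda^{\mathsf T-1}s/4+wA^k .$$
For $s\ge s_0:=3wA^k$, we have $\mathbb Es'^2\le s^2/4+2w^2A^{2k}\le s^2/2$. Continuing nearly optimally from the residual gives
$$G_n(s)\le Cs^2+\mathbb EG_n(s'),\qquad s\ge s_0 .$$

Put $b_n=G_n(s_0)$ and $\Theta=\sup_{s\ge s_0}(G_n(s)-b_n)/s^2$, which is finite and nonnegative. Then $G_n(s)\le b_n+\Theta s^2$ for all $s\ge0$, and the last display gives $\Theta\le C+\Theta/2$. This proves (7). One idle step gives $b_n\le A^2s_0^2+G_{n-1}(As_0)\le b_{n-1}+C$.

*Lower bound.* Let $\nu$ be a probability measure with $\int y^4d\nu\le s_0^4$. If $Y_0\sim\nu$, then $aY_0$ lies in some interval of length $c_0$ with probability at least $1/C$. By Assert. 1, the density of $P\nu$ is at least $c_1$ on that interval. Here $c_1\in(0,1/(2c_0)]$ depends only on $N$ and $a$.

Cut $\mu$ into pieces $\mu^j$ along the grid $c_0\mathbb Z$, and let $h_j=\|\mu^j\|_\infty$. If $h_j>0$, a translate of $(c_1/h_j)\mu^j$ is dominated by $P\nu$ and has mass $p_j\le1/2$. A randomized encoder can assign exactly this measure to symbol $1$ and the remainder to symbol $2$. The normalized remainder has $L^4$ norm at most $2As_0$, so (7) yields
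$$V_n(\nu)\le A^2s_0^2+\frac{c_1}{h_j}V_n(\mu^j)+(1-p_j)(b_n+C).$$
Taking the supremum over $\nu$ and using $p_j=c_1|\mu^j|/h_j$, we get $V_n(\mu^j)\ge b_n|\mu^j|-Ch_j$. Unimodality gives $\sum_jh_j\le|\mu|/c_0+3\|\mu\|_\infty$. Superadditivity now proves (8).

The case $\omega>0$ follows by scaling. For $\omega=0$, take $b_n=0$, so that (8) is trivial. Conditioning on the noise shows that $V_n$ at noise level zero is at most $V_n$ at any positive level. Letting $\omega\downarrow0$ gives (7). ∎

For a random variable $Y$ and an event $B$, let $d(Y;B)$ and $d_4(Y;B)$ refer to the law of $Y$ restricted to $B$.

**Lemma 5 (Continuity).** Suppose $\mathbb EY^8,\mathbb EY'^8\le M$. Then $d(Y;B)-d(Y';B')$ and $d_4(Y;B)-d_4(Y';B')$ tend to zero as $\|Y-Y'\|_4+\mathbb P(B\triangle B')\to0$, uniformly for fixed $M$.

*Proof.* Both $\sqrt d$ and $\sqrt{d_4}$ are bounded, $1$-Lipschitz in $Y\in L^4$, and nondecreasing in $B$. So we may assume $Y=Y'$, $B\subset B'$ and $\mathbb P(B'\setminus B)\le\eta$.

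If $\mathbb P(B)\le\sqrt\eta$, all the quantities are small by Hölder's inequality with $c=0$. Otherwise, the minimizers $c$ for $B$ are $O(\eta^{-1/8})$. Then $\mathbb E[(Y-c)^4;B'\setminus B]=O(\sqrt\eta)$, and we use the same $c$ for $B'$. ∎

### B. Two Sources of Excess Cost

Call $\mu$ *standardized* if it is a log-concave probability measure or a unit point mass, and $P\mu$ is standard. In that case $\omega\le1$, the PDF of $Y_t$ is at most $|a|^{1-t}$, and $\mathbb EY_t^8$ is bounded in terms of $t$ and $a$. Under a regular encoder, every nonzero $\mu_v$ with $|v|\ge1$ is log-concave.

The constants in the next two lemmas depend only on $N$ and $a$.

**Lemma 6 (A nearly unused symbol).** There are $k$ and $\eta,\epsilon_1>0$ with the following property. If $\mu$ is standardized, the encoder is regular, and some first symbol has probability at most $\eta$, then $\mathcal E_{n,k}(\mu)\ge\epsilon_1$ for all $n\ge k$.

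*Proof.* Take $\eta<1/N$ and $k\ge2$. Relabel the symbols so that $|\mu_1|\le\eta$ and $|\mu_2|\ge1/N$. We may assume $\mathcal E_{n,k}(\mu)\le1$. Since $d_4(\mu)\le C$, Lem. 4 and (5) give
$$\sum_{|v|=k}d(\mu_v)\le C\big(k+N^k|a|^{-k}\big).$$
There are $N^{k-1}$ words of length $k$ that begin with $2$. Hence one of them, $z$, satisfies
$$|\mu_z|+d(\mu_z)+\|\mu_z\|_\infty\le\gamma_k:=C\big(kN^{-k}+|a|^{-k}\big).$$

Modify the encoder as follows.

- At time one, send $1$ on the upper half of cell $2$, split at its median. Send $2$ on the lower half of cell $2$ and on all of cell $1$.
- At times $2,\dots,k$, trajectories from the old cell $2$ receive their old symbols. Trajectories from the old cell $1$ receive $z_2,\dots,z_k$.

Below, $o(1)$ refers to $\eta\to0$ with $k$ fixed, and is uniform in $n$, $\mu$ and the encoder.

By (1) and Lem. 5, the distortion at time one falls by at least $1/(16N^3)-o(1)$. At later times, use superadditivity to pool words that differ only in having first symbol $1$ or $2$. The pooled measures are the old ones below cell $2$, except that mass $|\mu_1|$ has been added along $z$. By Lem. 5, the distortions at times $2,\dots,k$ increase by at most $o(1)$.

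It remains to compare the terminal terms. By (7) and Lem. 5,
$$V_{n-k}(\mu_z+P^{k-1}\mu_1)\le b_{n-k}(|\mu_z|+|\mu_1|)+C\gamma_k+o(1).$$
This term replaces the old terms for $z$ and for the words $v$ with $v_1=1$. Those words satisfy $\omega\|\mu_v\|_\infty\le|\mu_1|$, because $\omega W$ has PDF at most $1/\omega$. So (8) gives
$$V_{n-k}(\mu_z)+\sum_{|v|=k,\ v_1=1}V_{n-k}(\mu_v)\ge b_{n-k}(|\mu_z|+|\mu_1|)-C\gamma_k-CN^k\eta .$$

The modified encoder has nonnegative excess. Therefore the original one satisfies
$$\mathcal E_{n,k}(\mu)\ge\frac1{16N^3}-C\gamma_k-o(1).$$
Choose $k$ large, and then $\eta$ small. ∎

Call a standard law *$\delta$-exponential* if it is within $\mathsf W_4$ distance $\delta$ of the law of $\xi-1$ or of $1-\xi$.

**Lemma 7 (A wide, nearly exponential prior).** There are $k$ and $\delta,\epsilon_2>0$ with the following property. If $\mu$ is standardized, $\omega\le\delta$, and $P\mu$ is $\delta$-exponential, then every regular encoder has $\mathcal E_{n,k}(\mu)\ge\epsilon_2$ for all $n\ge k$.

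*Proof.* Fix $k$, and let $o(1)$ refer to $\delta\to0$. After a reflection and a shift, we can couple $\xi$ with the process so that $Z_t=a^{1-t}Y_t$ satisfies $\|Z_t-\xi\|_4=o(1)$ for $t\le k$.

Express the thresholds of the regular encoder in terms of $Z_t$, and apply them to $\xi$ instead. This defines a regular tree. The word of $\xi$ differs from the word actually sent only if one of fewer than $N^k$ thresholds separates $\xi$ from some $Z_t$. Since $\xi$ has a bounded PDF, this event has probability $o(1)$. By Lem. 5 and (8),
$$\sum_{1\le|v|\le k}d(\mu_v)+\sum_{|v|=k}V_{n-k}(\mu_v)\ge F_k^{\rm reg}+b_{n-k}-o(1).$$

Now consider the encoder that applies the tree $\mathcal T'$ of Prop. 1 to $Z_1$ for $k$ steps, treating negative values as zero. For large $k$, the depth-$k$ cells of $\mathcal T'$ are intervals, so $d_4(\xi;B)\le Cd(\xi;B)$ on each of them. By Lem. 5 and (7),
$$V_n(\mu)\le F(\mathcal T')+b_{n-k}+C\beta^{k-1}D_k(\mathcal T')+o(1).$$

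As $k\to\infty$, we have $F_k^{\rm reg}\to F^{\rm reg}>F(\mathcal T')$. Also $\beta^{k-1}D_k(\mathcal T')\to0$, because $F(\mathcal T')$ is finite. Choose $k$ large, and then $\delta$ small. ∎

By (6), the excess is nondecreasing in $k$. From now on, fix one $k$ that serves both lemmas, fix $\eta$ and $\delta$, and put $\epsilon_0=\min(\epsilon_1,\epsilon_2)$.

### C. Emergence of Exponential Priors

**Lemma 8.** Let $Y$ be standard and log-concave, and let $B$ be a half-line with $\eta\le\mathbb P(Y\in B)\le1-\eta$. Then $\operatorname{Var}(Y|Y\in B)\le1$. Moreover, there is $\theta>0$, depending only on $\eta$ and $\delta$, such that $\operatorname{Var}(Y|Y\in B)\ge1-\theta$ implies that the law of $Y$ is $\delta$-exponential.

*Proof.* Let $B$ be a right half-line of probability $p$. Let $Q$ be the upper quantile function and $I=f\circ Q$, so that $|Q'|=1/I$. The conditional law has upper quantile function $u\mapsto Q(pu)$.

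Concavity and positivity of $I$ make $I(u)/u$ nonincreasing. Hence $p/I(pu)\le1/I(u)$. Since the variance equals $\frac12\iint(Q(u)-Q(u'))^2du\,du'$, the first claim follows.

Equality forces $I(pu)=pI(u)$ for all $u$. Then $I(u)/u$ is constant, and $Y$ is a shifted exponential. The second claim follows from compactness of the standard log-concave laws and of $[\eta,1-\eta]$. ∎

Decrease $\theta$, if necessary, so that $a^2(1-\theta)>1$.

For a word $v$ of positive probability, let $\sigma_v^2$ be the variance of the prior $P\mu_v/|\mu_v|$. Standardizing $\mu_v$ replaces $\omega$ by $\omega/\sigma_v$ and divides its excess by $|\mu_v|\sigma_v^2$. Call $v$ *improvable* if the standardized measure and its continuation satisfy the hypotheses of Lem. 6 or Lem. 7. For an improvable word,
$$\mathcal E_{n,k}(\mu_v)\ge\epsilon_0|\mu_v|\sigma_v^2\qquad\text{for all }n\ge k.\tag{9}$$

**Lemma 9.** Let $\omega=1$. For every $M$ there is $K=K(M,N,a)$ with the following property. Under a regular encoder, every word $v$ with $\sigma_v^2\le M$ has an improvable extension $v'$, possibly $v$ itself, with $|v'|<|v|+K$ and $|\mu_{v'}|\ge\eta^K|\mu_v|$.

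*Proof.* Condition on $v$, restart time at zero, and put $Z_t=a^{-t}Y_t$. At each step follow the cell that is rightmost in $Z_t$. Let $B_t$ be the event that this path is followed for $t$ steps.

Until an improvable word is met, every symbol has conditional probability above $\eta$. The first improvable word among the first $K$ on the path therefore has the required probability. Suppose there is none. Then
$$B_K=\{Z_t\ge z_t\text{ for all }t\in[1:K]\},\qquad\mathbb P(B_K)\ge\eta^K,$$
for some constants $z_t$.

*An upper bound on the variance.* Let $\sigma_t^2=\operatorname{Var}(Y_t|B_{t-1})$ and $\hat\sigma_t^2=\operatorname{Var}(Y_t|B_t)$. We have $\sigma_{t+1}^2=a^2\hat\sigma_t^2+1$, and Lem. 8 gives $\hat\sigma_t\le\sigma_t$. Since Lem. 7 never applies, at each step either $\sigma_t<1/\delta$ or $\hat\sigma_t^2<(1-\theta)\sigma_t^2$. Thus
$$\sigma_{t+1}^2\le a^2(1-\theta)\sigma_t^2+a^2\delta^{-2}+1,$$
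and consequently
$$\operatorname{Var}(Z_K|B_K)=a^{-2K}\hat\sigma_K^2\le C(1+M)(1-\theta)^K.\tag{10}$$

*A lower bound on the variance.* Write $Z_t=Y_0+\sum_{j\le t}\Delta_j$ with $\Delta_j=a^{-j}W_{j-1}$. The $\Delta_j$ are independent, $\Delta_j$ has PDF at most $|a|^j$, and $B_K$ is increasing in each of them.

Fix $m$ with $\eta^{2/m}>1-\theta$, take $K\ge m$, and set $\vartheta=(\eta^K/2)^{1/m}$. Let $S_j$ be the survival function of $\Delta_j$. The event that $S_j(\Delta_j)\le\vartheta$ for all $j\le m$ has probability $\vartheta^m\le\mathbb P(B_K)/2$. Hence some $j\le m$ satisfies
$$\mathbb P\big(S_j(\Delta_j)>\vartheta\,\big|\,B_K\big)\ge\frac1{2m}.$$

Given $B_K$, $Y_0$ and all the other increments, $\Delta_j$ has its original law conditioned on a right half-line. Whenever $S_j(\Delta_j)>\vartheta$, that half-line has probability above $\vartheta$. The conditional PDF of $Z_K$ is then at most $|a|^m/\vartheta$. The law of total variance gives
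$$\operatorname{Var}(Z_K|B_K)\ge\frac{\vartheta^2}{24\,m\,a^{2m}}=\frac{(\eta^K/2)^{2/m}}{24\,m\,a^{2m}} .$$
For large $K$, this contradicts (10). ∎

*Proof of Thm. 1.* Scale so that $\sigma_W=\omega=1$, and put $n=T-1$. For a regular encoder, let
$$\mathcal E=\mathcal E_{n,n}(\delta_0)=\sum_{t=1}^nD_t-V_n(\delta_0),$$
where $\delta_0$ is the unit mass at zero. By Lem. 1, it suffices to show that $\mathcal E$ is at least a positive constant times $n$, for large $n$. We may assume $\mathcal E\le n$.

Lem. 4 gives $V_n(\delta_0)\le b_n\le Cn$, so $\sum_tD_t\le Cn$. Also $\mathbb E\sigma_{\ell^t}^2=a^2D_t+1$, with $D_0=0$. By Markov's inequality, there is $M=M(N,a)$ such that
$$\sum_{t=0}^{n-1}\mathbb P(\sigma_{\ell^t}^2>M)\le n/2 .$$

Take $K$ from Lem. 9 and set $L=K+k$. Every prior variance is at least one. So (6), (9) and Lem. 9 give
$$\mathcal E_{n-t,L}(\mu_v)\ge\epsilon_0\eta^K|\mu_v|\qquad\text{whenever }|v|=t\le n-L\text{ and }\sigma_v^2\le M .$$
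By (6), the sum of these excesses over all $t$ in one residue class modulo $L$ is at most $\mathcal E$. Averaging over the $L$ classes,
$$\mathcal E\ge\frac{\epsilon_0\eta^K}{L}\sum_{t=0}^{n-L}\mathbb P(\sigma_{\ell^t}^2\le M)\ge\frac{\epsilon_0\eta^K}{L}\Big(\frac n2-L\Big).\qquad∎$$

*Remark 1.* The proof also gives $\bar J_T^*\le(\bar q+Cg)\sigma_W^2$. Hence the relative gap is bounded away from zero as well.

## V. LQR Control

Without fresh disturbances, the total cost stays bounded as the horizon grows, so we compare total costs. The long tail must now come from the initial state.

**Theorem 2.** Let $1<|a|<N$, and let $f_W$ be log-concave with unbounded support. In the LQR setup, there are $\epsilon>0$ and $T_0$, depending on $N$, $a$ and $f_W$, such that
$$T\bar J_T^{\rm reg}\ge T\bar J_T^*+\epsilon g\qquad\text{for all }T\ge T_0 .$$

*Proof.* Take $\omega=0$ and $Y_0=W_0/a$. By reflection, assume that the support is unbounded above. Under a regular encoder, follow the cells that are rightmost in $W_0$, and define $B_t$ as in Lem. 9.

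Suppose the first $K$ words on this path are not improvable. For $1\le t\le K$ we then have $B_t=\{W_0\ge z_t\}$, with $\eta\le\mathbb P(B_t|B_{t-1})\le1-\eta$. Lem. 8 gives $\operatorname{Var}(W_0|B_t)\le(1-\theta)^t\sigma_W^2$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E[W_0|B_t]-\mathbb E[W_0|B_{t-1}]\big|\le\sigma_W\eta^{-1/2}(1-\theta)^{(t-1)/2}.$$
It follows that $z_K\le\mathbb E[W_0|B_K]\le z_*$, for a finite $z_*$ that depends on neither $K$ nor the encoder. Therefore
$$0<\mathbb P(W_0\ge z_*)\le\mathbb P(B_K)\le(1-\eta)^K .$$
This is false for a suitable $K=K(N,a,f_W)$.

Thus every regular encoder has an improvable word $v$ with $|v|<K$ and $|\mu_v|\ge\eta^K$. Given $v$, the PDF of $W_0$ is at most $\eta^{-K}/\sigma_W$, so $\sigma_v^2\ge\eta^{2K}\sigma_W^2/12$. By (6), (9) and Lem. 1, the claim holds with $\epsilon=\epsilon_0\eta^{3K}\sigma_W^2/12$ and $T_0=K+k+1$. ∎

*Remark 2.* Thm. 2 shows that the regularity assumption behind the globally optimal LQR algorithm of [1, Sec. V] cannot be dropped, even for a Gaussian initial state. Some condition on $f_W$ is needed: for a uniform initial state, equal splitting is optimal at every depth. Thm. 1 needs no such condition, because the accumulated disturbances create the tail.

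## VI. Plants with Small Gain

**Theorem 3.** For every $N\ge2$ there is $a_0(N)>0$ such that, if $|a|\le a_0(N)$, then $\bar J_T^{\rm reg}=\bar J_T^*$. This holds in both setups, for every log-concave $f_W$ and every $T$.

The idea is that all reproduction points of an optimal scheme grow at most geometrically with depth. For small $|a|$, the future then cannot overturn the ordering imposed by the present distortion. The dummy-trajectory comparison below is a standard simulation argument; compare [18].

*Proof.* If $a=0$, then $g=0$ and there is nothing to prove. Let $0<|a|\le1/12$. In this proof, $C$ depends only on $N$.

An optimal scheme exists. Indeed, allow points $c(v)\in[-\infty,\infty]$. By (4) and Fatou's lemma, the cost is lower semicontinuous on this compact set of codebooks, and infinite points can afterwards be replaced by zero. In an optimal scheme, every word of positive probability is reproduced by its centroid and is continued optimally.

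It suffices to show that, for standardized $\mu$, the first cells of an optimal scheme are intervals. The posteriors are then log-concave, and the theorem follows by induction on the horizon.

*Step 1: comparing initial laws.* Let $m_2(\lambda)=|\lambda|^{-1}\int y^2d\lambda$. For nonzero $\lambda,\nu$, put
$$\Gamma=C|a|\big(m_2(\lambda)+m_2(\nu)+\omega^2\big).$$
We claim that
$$\Big|\frac{V_n(\nu)}{|\nu|}-\frac{V_n(\lambda)}{|\lambda|}\Big|\le\Gamma,\qquad V_n(\lambda+\nu)\le V_n(\lambda)+V_n(\nu)+2|\nu|\Gamma.\tag{11}$$

Use an optimal codebook for $\lambda$. Given $Y_0\sim\nu/|\nu|$, the encoder draws an independent dummy $Y_0'\sim\lambda/|\lambda|$ and encodes the dummy trajectory driven by the actual noise.

The dummy error $E_t$ satisfies $\mathbb EE_t^2\le m_2(\lambda)+2\omega^2$. The true error is $E_t+a^t(Y_0-Y_0')$. Its mean square exceeds $\mathbb EE_t^2$ by at most
$$|a|^t\big(\mathbb EE_t^2+2\,\mathbb E(Y_0-Y_0')^2\big).$$
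Summing over $t\ge1$ shows that this codebook costs at most $V_n(\lambda)/|\lambda|+\Gamma$ per unit mass of $\nu$. Together with symmetry, this gives both parts of (11).

*Step 2: no word is too unlikely.* Let $\sigma_t^2=\operatorname{Var}Y_t$, so that $\omega\le\sigma_t\le2$. The law of $Y_t$ is centered and log-concave. Any nonzero $\lambda$ dominated by it satisfies $\|\lambda\|_\infty\le1/\sigma_t$ and $m_2(\lambda)\le C\sigma_t^2|\lambda|^{-1/2}$.

Consider a word of length $t-1$ and probability $p>0$ in the optimal scheme. Let $\nu$ and $\lambda$ be the measures of two distinct children, the lightest and the heaviest. Replace them by $\lambda^+$ and $\lambda^-+\nu$, with $\lambda^\pm$ as in (1).

Splitting $\lambda$ saves at least $\sigma_t^2|\lambda|^3/16$. Adding $\nu$ increases the present distortion by at most $C\sigma_t^2|\nu|^{1/2}$. By superadditivity and (11), the future cost increases by at most $C\sigma_t^2|\nu|^{1/2}$ as well.

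Optimality and $|\lambda|\ge p/N$ therefore force $|\nu|\ge p^6/C$. By induction, every word has positive probability and $\ln(1/|\mu_v|)\le C6^{|v|}$. Assert. 1 and Jensen's inequality give $e^{|c(v)|/(2C_0)}\le2/|\mu_v|$, so
$$|c(v)|\le C6^{|v|}.\tag{12}$$

*Step 3: the first reproduction points are separated.* Let $D^*(j)$ be the least distortion of a $j$-level quantizer of $Y_1$. By (11), for any first encoder, $\sum_iV_{n-1}(\mu_i)$ is within $C|a|$ of $V_{n-1}(\delta_0)$. Hence the optimal scheme has $D_1\le D^*(N)+C|a|$.

Applying (1) to the heaviest cell gives $D^*(N-1)\ge D^*(N)+1/(16N^3)$. Merging cells $i$ and $j$ raises $D_1$ by at most $(c(i)-c(j))^2$. Therefore
$$(c(i)-c(j))^2\ge\frac1{16N^3}-C|a|\qquad(i\ne j).\tag{13}$$

*Step 4: the cells are intervals.* On observing $Y_1=y$, the encoder minimizes $\Phi_i(y)=(y-c(i))^2+\phi_i(y)$ over $i$.

For fixed $y$, every continuation strategy can be written as a causal function of the future noise. The set of such functions does not depend on $y$. Expanding the squares,
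$$\Phi_i(y)=y^2\sum_{t=1}^na^{2(t-1)}-2c(i)y+\psi_i(y),$$
where $\psi_i$ is an infimum of affine functions with slopes $-2\sum_{t\ge2}a^{t-1}\mathbb Ec(\ell^t)$.

By (12) and $|a|\le1/12$, the function $\psi_i$ is $C|a|$-Lipschitz. For small enough $|a|$, (13) then makes every difference $\Phi_i-\Phi_j$, $i\ne j$, strictly monotone. The set on which $\Phi_i$ is minimal is thus an intersection of half-lines. ∎

## VII. Discussion and Future Work

### A. Size of the Gap

The constants in Thms. 1 and 2 come partly from compactness, and the improvements act on rare events. The results are therefore compatible with the near-optimality of greedy design suggested in [1]. They show that, for $1<|a|<N$ and i.i.d. log-concave disturbances, optimizing over interval quantizers cannot reach the true optimum, even in the limit of long horizons. An explicit estimate of the gap remains open.

### B. Intermediate Gains

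Our theorems do not cover $a_0(N)<|a|\le1$. Tail rerouting gains a factor of order $a^{2(s-t)}$ at a price polynomial in $s$, so the argument of Prop. 1 stops exactly at $|a|=1$. It would be interesting to decide whether regular policies are optimal for all stable plants with log-concave disturbances.

### C. Other Channels

We assumed a constant alphabet. The time-varying rates and event-triggered transmission considered in [1] change how fast the tail can be isolated, and would require new versions of Lems. 3 and 4.
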